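\documentclass[preprint,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{Vertex cover problem on random hyper-graphs with large edges:\\ A glass phase at the ground-state energy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider vertex covers of random graphs assembled from cliques of size $K$, where the number of cliques at a vertex is asymptotically Poisson with mean $c$. For $K=2$ the cavity method finds no glass phase at reweighting parameter $y=\infty$, and the same has been suggested for triangles. We prove that such a phase exists for large cliques. Let $r\geq 3$ and $\varepsilon>0$, and let $K$ be sufficiently large. In an explicit interval of connectivities near $\ln K$, with probability at least $1-\varepsilon$, the covers of exactly minimum size form exponentially many clusters, separated by extensive distances and extensive barriers. In these intervals, and in one more for $r=2$, the minimum cover density is given exactly by cavity equations whose fields are multiples of $1/r$. For $r\geq 3$ no local algorithm of bounded range approaches this density. The case of triangles remains open.
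\end{abstract}

\maketitle

\section{\label{sec.I}Introduction}

The zero-temperature cavity method describes a finite connectivity system through its complexity, the growth rate of the number of states at a given energy, and through a conjugate reweighting parameter $y$ \cite{mp}. The complexity may vanish at a finite $y$, which then fixes the ground-state energy. It may also stay positive up to $y=\infty$. The ground states themselves then form exponentially many clusters, as in the satisfiable glass phase of random satisfiability \cite{mpz}.

Zhou \cite{zhou} examined this alternative for vertex covers of a random graph of mean connectivity $c>e$. At $y=\infty$ he obtained the energy density
\begin{equation}
\label{eq:zhou}
\epsilon_\infty=1-\frac{\ln^2 c}{2c}-\frac{\ln c}{c}-\frac{3}{2c},
\end{equation}
found earlier by Weigt and Hartmann \cite{wh}, together with a negative complexity. He inferred that vertex cover has no $y=\infty$ glass phase, and remarked that this appears to persist when the edges are replaced by triangles. He also proposed non-integer cavity fields as a refinement, and asked whether cavity-based algorithms can find nearly minimum covers. Here we show that the conclusion cannot be extended to cliques of every size. For large cliques the glass phase exists, and its exact energy is given by non-integer fields.

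The model has $N$ vertices and $M=\lfloor cN/K\rfloor$ cliques. Each clique has $K$ slots, and each slot is filled by an independent uniformly random vertex. The \emph{degree} of a vertex is the number of slots it fills. The graph $G$ has an edge for every pair of slots in the same clique. (A vertex repeated within a clique thus carries a loop and must be covered. The expected number of loops is bounded in $N$.) A set $I$ is the complement of a vertex cover, that is, an independent set, precisely when it occupies at most one slot of each clique. Let $\alpha(G)$ be the largest size of such a set. The \emph{distance} between two covers is the number of vertices of degree at least two on which they differ. Vertices of degree one are left out because those in a common clique are interchangeable.

As $N\to\infty$, the mean number of vertices of degree $j$ in a clique tends to
\begin{equation}
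d_j=Ke^{-c}c^{j-1}/(j-1)!\,.
\end{equation}
We say that $c$ lies in the \emph{$r$th window} if
\begin{equation}
\label{eq:window}
c\geq \ln K,\qquad (\ln c)^2\leq d_r\leq c/\ln c .
\end{equation}
For fixed $0<\vartheta<1$ and large $K$, this window contains $c=\ln K+(r-2+\vartheta)\ln\ln K$.

\begin{theorem}
\label{th:glass}
Let $r\geq 3$, $\varepsilon>0$ and $K\geq K_0(r,\varepsilon)$, and let $c$ lie in the $r$th window. For large $N$ the following holds with probability at least $1-\varepsilon$. The vertex covers whose size exceeds the minimum by at most $c^{-11}M$ split into clusters. Distances within a cluster are at most $c^{-8}M$, and distances between clusters are at least $c^{-4}M$. At least $e^{M}$ clusters contain a cover of exactly minimum size.
\end{theorem}

The complexity at the ground-state energy is therefore at least $c/K$ per vertex. A sequence of covers that changes one vertex at a time and connects two clusters must climb more than $c^{-11}M$ above the minimum.

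To give the energy, consider the population dynamics
\begin{equation}
\label{eq:pop}
h=\Big(1-\sum_{m=1}^{\Poi(c)}u_m\Big)^+,\qquad u^{\rm new}=\max(h_1,\dots,h_{K-1}).
\end{equation}
This is a map on probability laws, with the $u_m$ and $h_m$ independent copies of $u$ and $h$.

\begin{theorem}
\label{th:energy}
Let $r\geq 2$ and $K\geq K_0(r)$, and let $c$ lie in the $r$th window. Started from $u\equiv 1/r$, the iteration (\ref{eq:pop}) converges, and in the limit $\PP(u=1/r)\geq 1/2$. Let $F_j$ be the limiting value of $\PP(h\leq j/r)$. Then the minimum cover density converges in probability to $x_c=1-\alpha_r$, where
\begin{equation}
\label{eq:formula}
\alpha_r=\frac1r\sum_{j=0}^{r-1}\Big[1-F_j+\frac cK\big(1-KF_j^{K-1}+(K-1)F_j^K\big)\Big].
\end{equation}
\end{theorem}

For $r=2$ the fixed point satisfies $1-F_1=\exp[-c(1-F_0^{K-1})]$ and $F_1-F_0=c(1-F_1)(F_1^{K-1}-F_0^{K-1})$. If one puts $K=2$ in these equations, the solution with $F_0\neq F_1$ has $c(1-F_1)=1$ and $c(1-F_0)=\ln c$, and $1-2\alpha_2$ becomes Eq.~(\ref{eq:zhou}). So the expression rejected in Ref.~\cite{zhou} belongs to a family of formulas that is exact in the second window at large $K$.

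A \emph{local algorithm} of range $R$ gives independent random labels to the vertices and cliques, and decides whether to cover a vertex from its labelled neighbourhood of radius $R$. It must always return a cover. A bounded number of rounds of survey propagation and parallel decimation, followed by a local repair, is an example.

\begin{theorem}
\label{th:local}
Let $r\geq 3$ and $K\geq K_0(r)$, and let $c$ lie in the $r$th window. With probability tending to one, any fixed local algorithm returns a cover of size at least $Nx_c+c^{-11}M$.
\end{theorem}

The closest earlier work is that of Lucibello and Ricci-Tersenghi \cite{lrt}, who treat such ensembles as random set packing. They prove the replica-symmetric formula where a generalisation of the Karp--Sipser leaf removal \cite{ks} succeeds, and use non-rigorous symmetry breaking beyond that point. Glassy behaviour on regular lattices of cliques was studied by the cavity method in Ref.~\cite{wh2}. Half-integer fields are familiar from the matching problem \cite{zm}.

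If every vertex has the same degree $r$, an independent set of size $M/r$ is a perfect matching of a random regular hyper-graph. Cooper, Frieze, Molloy and Reed \cite{cfmr} determined when one exists, and Zdeborov\'a and M\'ezard \cite{locked} studied the isolated solutions of such ``locked'' problems. With Poisson degrees one must first identify the cliques that can be filled, and then fill them exactly in an irregular hyper-graph of bounded degree. The perfect matching theorem of Ref.~\cite{jkv} needs logarithmic degree, and the general second moment criterion of Ref.~\cite{bbs} allows $o(N)$ errors. Lemma~\ref{lem:partition} supplies the exact statement that we need.

Section~\ref{sec.II} derives a bound on the energy, and Section~\ref{sec.III} evaluates it by the cavity equations. Section~\ref{sec.IV} proves the partition lemma. Section~\ref{sec.V} uses it to attain the bound in exponentially many ways. Section~\ref{sec.VI} treats the clusters and local algorithms, and Section~\ref{sec.VII} discusses what remains open.

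\section{\label{sec.II}The bulk and the energy bound}

Fix $r\geq2$ and $\varepsilon>0$. For Theorems~\ref{th:energy} and \ref{th:local} we take $\varepsilon=1/2$. Put
\[
k=\lceil e^{160r+1}\rceil,\qquad \eta=1/(16rk),\qquad \Lambda=kL,
\]
where $L$ is an integer with $(1-p_0)^L\leq\varepsilon/2$ and $p_0=p_0(r)$ is the constant of Lemma~\ref{lem:partition}. Implied constants depend only on $r$ and $\varepsilon$, and $K$ is taken large in terms of them. We write $o_K(1)$ for a quantity that vanishes as $K\to\infty$, uniformly in the window. ``With high probability'' (whp) refers to $N\to\infty$ at fixed $K$ and $c$. By Eq.~(\ref{eq:window}), $d_j=O(d_r/c)=o_K(1)$ for $j<r$.

The incidence graph has the vertices and cliques as nodes, and the slots as edges. We use three standard properties of it.
\begin{itemize}
\item[(F1)] The empirical law of its bounded-radius neighbourhoods converges in probability to that of a random tree. In this tree a vertex reached through a slot has $\Poi(c)$ further slots, each at a uniform position of a new clique.
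\item[(F2)] For each $R$ and $\delta>0$ there is $\delta'>0$ such that whp every set of at most $\delta'N$ nodes has at most $\delta N$ nodes within distance $R$.
\item[(F3)] For each $\gamma>0$ there is $\delta>0$ such that whp every subgraph on $v$ nodes, $1\leq v\leq\delta N$, has fewer than $(1+\gamma)v$ edges.
\end{itemize}

In every clique we mark the same $\Lambda$ disjoint \emph{blocks} of $\lfloor K/\Lambda\rfloor=\phi K$ slots. A vertex belongs to \emph{layer} $\ell$ if it has degree $r$ and its slots lie in the $\ell$th blocks of $r$ distinct cliques. The mean number of vertices of a given layer in a clique tends to $d=\phi^rd_r$, and $d\geq(\ln c)^2/(2\Lambda)^r$.

Let $U$ be a set of cliques, and let $\nu_U(i)$ be the number of slots that vertex $i$ fills in $U$. The following terms are relative to $U$.
\begin{itemize}
\item A vertex is \emph{light} if $\nu_U(i)<r$.
\item A clique is \emph{clean} if it lies in $U$ and contains no light vertex.
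\item A \emph{witness} of a clique $a$ is a layer vertex in $a$ whose other $r-1$ cliques are clean.
\item $U$ is an \emph{$\eta$-bulk} if every $a\in U$ contains, from each layer, at most $(1+\eta)d$ vertices and at least $(1-\eta)d$ witnesses.
\item The \emph{light components} are the components of the incidence graph restricted to all cliques and the light vertices.
\end{itemize}
Enlarging $U$ preserves clean cliques and witnesses, so a union of $\eta$-bulks is an $\eta$-bulk. From now on $U$ is the largest one and $V$ is its set of clean cliques.

Give vertex $i$ the weight $w_i=1-\nu_U(i)/r$, and define
\begin{equation}
\cL=|U|/r+\max_J\sum_{i\in J}w_i ,
\end{equation}
where $J$ runs over independent sets of light vertices. The size of an independent set $I$ equals $\sum_{i\in I}w_i$ plus $1/r$ times the number of cliques of $U$ that it occupies. Hence
\begin{equation}
\label{eq:deficit}
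\cL-|I|\geq\frac1r\sum_{i\in I}(\nu_U(i)-r)^+ +\frac1r\,\#\{a\in U:\ I\text{ leaves $a$ empty}\}.
\end{equation}
In particular $\alpha(G)\leq\lfloor\cL\rfloor$.

\begin{lemma}
\label{lem:bulk}
Whp $|U|\geq(1-2c^{-10})M$ and $|V|\geq M/2$. For every $\delta>0$ there is $R$ such that whp all but $\delta M$ cliques lie in light components that are trees with at most $R$ nodes.
\end{lemma}

\noindent\emph{Proof.} We work first on the limiting tree. Take a subtree hanging from a clique, with at most two slots of that clique ignored. Call a clique of the subtree \emph{good} if, for every $\ell$,
\begin{itemize}
\item at most $(1+\eta/2)d-2$ of its child vertices are in layer $\ell$, and
\item at least $(1-\eta/2)d$ of its child vertices are in layer $\ell$ and have only very good child cliques.
\end{itemize}
Call it \emph{very good} if it is good and each of its child vertices has at least $r-1$ good child cliques. We take the largest solution of this recursion, obtained by iterating from ``all cliques are good''.

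The good cliques form an $(\eta/2)$-bulk. Indeed, a vertex counted in the second condition has $r$ good cliques. Every other vertex of its child cliques has at least $r$ good cliques too, so these child cliques are clean.

Let $q=c^{-10}$. Suppose that at some stage of the iteration a clique fails to be good with probability at most $q$, whichever slots are ignored. The number of good child cliques of a vertex then dominates $\Poi(c(1-q))$, and for $j=0,1,2$,
\begin{equation}
\label{eq:poisson}
K\,\PP\big[\Poi(c(1-q))\leq r-3+j\big]=O(d_r\,c^{j-2}).
\end{equation}
By the case $j=1$, a clique is very good with probability $1-o_K(1)$. Both counts in the definition of good are then binomial with mean $(1-o_K(1))d$. Chernoff's inequality bounds the failure probability at the next stage by $2\Lambda e^{-\Omega(d)}\leq q$. So a clique is good with probability at least $1-q$.

On the tree or on $G$, let $U_0$ be the set of all cliques. Let $U_{t+1}$ consist of the cliques of $U_t$ that meet the $(\eta/2)$-bulk conditions relative to $U_t$. On the tree, $U_\infty=\bigcap_tU_t$ contains every good clique of every subtree.

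Consider a path $a_0,i_1,a_1,\dots,i_n,a_n$ descending from the root clique. Put $\tau_m=0$ if $a_m$ is good when its slots on the path are ignored, and $\tau_m=1$ otherwise. If $i_m$ is light for $U_\infty$, it has at most $r-3+\tau_{m-1}+\tau_m$ good child cliques off the path. Given the path, these counts and the marks $\tau_m$ depend on disjoint independent subtrees. Each step of the path can be chosen in at most $Kc$ ways on average. By Eq.~(\ref{eq:poisson}), the expected number of such paths with all vertices light is at most
\[
\sum_\tau\prod_{m=0}^nq^{\tau_m}\prod_{m=1}^nO\big(d_rc^{\tau_{m-1}+\tau_m-1}\big)\leq [O(d_r/c)]^n(1+qc^2)^{n+1}\longrightarrow0 .
\]
So the light component of the root for $U_\infty$ is almost surely finite. It contains the light component of the root for each $U_t$.

We pass to $G$ by a deletion argument of the type used by Alon and Kahale \cite{ak}. Let $S=U_t\setminus U_{t+1}$ and $\sigma=|S|+1$. By (F1), a large fixed $t$ makes $\sigma/M$ as small as we wish whp. Starting from $U_{t+1}$, delete one at a time the cliques that violate the $\eta$-bulk conditions. A clique $a$ deleted in this way has lost at least $\eta d/2\geq3$ of the witnesses it had for $U_t$.

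Let $i$ be a lost witness. Either another clique of $i$ has been removed from $U_t$, or another clique of $i$ contains a vertex $j\neq i$ that became light through such a removal. In both cases a path of at most four edges leads from $a$ through $i$ to a clique removed earlier.

Suppose that $4\sigma$ deletions occur, and take the union of three such paths for each of them. This subgraph has at most $48\sigma$ edges. Its nodes outside $S$ have degree at least two, and $4\sigma$ of them have degree at least three. Its edges therefore outnumber its nodes by at least $3\sigma/2$, which contradicts (F3) with $\gamma=1/32$. So the process stops at an $\eta$-bulk $U'\subseteq U$ with $|U_t\setminus U'|\leq5\sigma$.

Together with (F1) this gives the bound on $|U|$. For the components, choose $R$ from the tree estimate, which is uniform in $t$. Then use (F2) to choose $t$ so large that at most $\delta M/2$ cliques lie within distance $R+2$ of $U_t\setminus U'$. For any other clique, a light component of at most $R$ nodes for $U_t$ is unchanged for $U'$, and it can only shrink for $U$.

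Finally, a clean clique lies in at most $2\eta d$ vertices of a given layer that are not its own witnesses. Counting the witnesses of $U\setminus V$ gives $(1-\eta)|U\setminus V|\leq2\eta|V|$, and so $|V|\geq M/2$. \eop

\section{\label{sec.III}The cavity equations with fractional fields}

\begin{lemma}
\label{lem:cavity}
The iteration (\ref{eq:pop}) from $u\equiv1/r$ converges to a law with $\PP(u=1/r)\geq1/2$, and $\cL/N\to\alpha_r$ in probability.
\end{lemma}

\noindent\emph{Proof.} Run the same iteration along the slots of $G$:
\[
u^0_{a\to i}=\frac1r,\qquad h^t_{i\to a}=\Big(1-\sum u^t_{b\to i}\Big)^+,\qquad u^{t+1}_{a\to i}=\max h^t_{j\to a}.
\]
The sum is over the other slots of $i$, and the maximum is over the other slots of $a$.

We claim that cliques of $U$ always send at least $1/r$, and that clean cliques send exactly $1/r$. Assume this at time $t$. A vertex that is not light then sends at most $1/r$ to a clique of $U$, and $0$ to any other clique. A witness of $a\in U$ sends exactly $1/r$ to $a$, and $a$ has at least two witnesses. The claim follows at time $t+1$.

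Let $\theta_a=1/r$ for $a\in U$ and $\theta_a=0$ otherwise. Put $\tilde u_{a\to i}=u_{a\to i}-\theta_a$ and $\tilde h_{i\to a}=(h_{i\to a}-\theta_a)^+$. The preceding paragraph shows that
\begin{equation}
\label{eq:tilde}
\tilde h^t_{i\to a}=\Big(w_i-\sum\tilde u^t_{b\to i}\Big)^+,\qquad \tilde u^{t+1}_{a\to i}=\max\tilde h^t_{j\to a},
\end{equation}
and that $\tilde h=0$ for vertices that are not light. Write $h^{(2)}_a$ for the second largest field entering $a$, and define
\[
B^t=\sum_i\Big(1-\sum_{a\ni i}u^t_{a\to i}\Big)^++\sum_ah_a^{t,(2)}
=\frac{|U|}r+\sum_{i\ {\rm light}}\Big(w_i-\sum_{a\ni i}\tilde u^t_{a\to i}\Big)^++\sum_a\tilde h^{t,(2)}_a .
\]

Consider a light component that is a tree with at most $R$ nodes. For $t>R$ its messages are stationary, and Eq.~(\ref{eq:tilde}) is the dynamic programme for its maximum weight. If the component has no vertex, it contributes nothing to the last two sums. Otherwise root it at a vertex $o$. Induction from the leaves shows that the maximum weight is
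\[
\Big(w_o-\sum_{a\ni o}\tilde u_{a\to o}\Big)^++\sum_a\tilde u_{a\to{\rm parent}(a)} .
\]
Whether or not the parent sends the largest field to $a$, we have
\[
\tilde u_{a\to{\rm parent}(a)}=\tilde h_a^{(2)}+\sum_{j\ \text{child of}\ a}(\tilde h_{j\to a}-\tilde u_{a\to j})^+ ,
\]
and the summand equals $(w_j-\sum_{b\ni j}\tilde u_{b\to j})^+$. So the component contributes exactly its maximum weight to $B^t-|U|/r$.

Lemma~\ref{lem:bulk} now gives, whp for fixed $t,t'>R$, that $|B^t-\cL|\leq(K+1)\delta M$ and that $u^t=u^{t'}$ on all but a fraction $\delta$ of the slots. By (F1) the empirical law of $u^t$ tends to the $t$th iterate of Eq.~(\ref{eq:pop}). These iterates therefore form a Cauchy sequence, and $|V|\geq M/2$ gives the mass at $1/r$. Again by (F1), $B^t/N$ tends to $\EE h+(c/K)\EE h^{(2)}$, evaluated at the $t$th iterate. Summing tail probabilities and letting $t\to\infty$ yields Eq.~(\ref{eq:formula}). \eop

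\section{\label{sec.IV}A partition lemma}

In this section $V$ is any set of $n$ points, and $p=1/k+2/\sqrt n$. We are given $k$ families of $r$-subsets of $V$, called \emph{edges}, with repetitions allowed. The first family also contains pairwise disjoint $(r-1)$-subsets, called \emph{options}, which are grouped into \emph{stars} of $2k$ options each. There may be no stars.

\begin{lemma}
\label{lem:partition}
Suppose that each family carries weights $z_e\geq0$, equal to $1/(2k)$ on options, whose sum at every point is $p$. Apply independent uniform permutations of $V$ to the $k$ families. If $n\geq n_0(r)$, then with probability at least $p_0(r)>0$ there are at least $e^{4n}$ ways to select some edges and one option from each star, so that the selected sets are disjoint and miss fewer than $r$ points.
\end{lemma}

\noindent\emph{Proof.} Let $\psi(x)=(1+x)\ln(1+x)-x$. This function is convex, and $\psi(x)/x^2$ decreases for $x>0$.

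\emph{Step 1: rounding one family.} We use a martingale reweighting of the kind employed for online matchings \cite{bsvw}. Begin with $Z_e=z_e$, and process first the stars and then the edges, one at a time. At a star, select a uniform option. At an edge $e$, select it with probability $Z_e$. For an unprocessed edge $f$, let $\kappa_f$ be the conditional probability that the current step selects a set meeting $f$. Put $Z_f=0$ if this happens, and otherwise divide $Z_f$ by $1-\kappa_f$. The selected sets are disjoint.

By induction $Z_f\leq2z_f$ throughout, because the $\kappa_f$ of all steps add up to at most $2rp\leq1/2$. So the process is well defined, and any $j$ prescribed sets are all selected with probability at most $(2p)^j$.

Fix $B\subseteq V$ and put $\mu=p|B|$. The quantity
\[
\sum_{e\ \rm selected}|e\cap B|+\sum_{e\ \rm unprocessed}Z_e|e\cap B|
\]
is a martingale. It starts at $\mu$ and ends at the number $X$ of covered points of $B$. Up to a predictable term, its increment is $0$ if nothing is selected, and is
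\[
\xi_e=|e\cap B|-\sum_{f}\frac{Z_f}{1-\kappa_f}|f\cap B|
\]
if $e$ is selected, where $f$ runs over the unprocessed edges meeting $e$. Since $|\xi_e|\leq r$, the increments are bounded by $2r$. The conditional variances add up to at most
\[
\sum_e2z_e\,r\Big(|e\cap B|+\sum_{f\cap e\neq\emptyset}2z_f|f\cap B|\Big)\leq2r(1+2rp)\mu\leq4r\mu .
\]
Freedman's inequality \cite{freedman} states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ rises by $t$ with probability at most $\exp[-(v/b^2)\psi(bt/v)]$. Taking $b=4r$ gives
\begin{equation}
\label{eq:freedman}
\PP(|X-\mu|\geq t)\leq2\exp\Big[-\frac\mu{4r}\psi(t/\mu)\Big].
\end{equation}

\emph{Step 2: fixing the sizes.} Choose integers $m_\ell=n/k+O(1)$ with sum $n$, such that $r$ divides $m_2,\dots,m_k$. In each family, condition on the number of covered points being within $\sqrt n$ of $pn$. By the variance bound this event has probability at least $1/2$. Then discard selected edges until at most $m_\ell$ points are covered. This is possible because the selected options cover at most $n/(2k)$ points. In the first family, add fewer than $r$ extra points by a fixed rule. We obtain independent random sets $A_\ell$ of size exactly $m_\ell$. Each differs from the originally covered set in $O(\sqrt n)$ points.

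Let $A'_\ell$ be an independent copy of $A_\ell$, and put $Y_\ell=|A_\ell\cap A'_\ell|$ and $\mu_0=n/k^2$. Apply Step 1 with $B=A'_\ell$, so that $\mu_0\leq\mu\leq\mu_0+O(\sqrt n)$. From $\psi(a+b)\leq2\psi(a)+2\psi(b)$ we get
\[
\mu_0\psi(|Y_\ell-\mu_0|/\mu_0)\leq4\mu\,\psi(|X-\mu|/\mu)+O(1).
\]
Equation~(\ref{eq:freedman}) then gives
\begin{equation}
\label{eq:moment}
\EE\exp\Big[\frac{\mu_0}{32r}\,\psi\Big(\frac{|Y_\ell-\mu_0|}{\mu_0}\Big)\Big]=O(1).
\end{equation}

\emph{Step 3: the second moment.} Let $\Xi$ be the conditional probability, given the permutations $\pi_\ell$, that the sets $\pi_\ell A_\ell$ partition $V$. Then
\[
\EE\,\Xi=\binom n{m_1,\dots,m_k}\Big/\prod_\ell\binom n{m_\ell}\geq e^{-n-o(n)} .
\]
Consider the overlap matrix of two independent uniform partitions of $V$ with part sizes $m_\ell$. Let $Q$ be the joint law of its diagonal, and let $Q_\ell$ be the marginals of $Q$. Given $Y_\ell$, the pair $(\pi_\ell A_\ell,\pi_\ell A'_\ell)$ is uniform among pairs of $m_\ell$-sets with that overlap. Therefore
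\begin{equation}
\label{eq:second}
\frac{\EE\,\Xi^2}{(\EE\,\Xi)^2}=\EE\,\frac{Q(Y_1,\dots,Y_k)}{\prod_\ell Q_\ell(Y_\ell)} .
\end{equation}

The overlap matrix has the law of independent Poisson entries with means $m_\ell m_{\ell'}/n$, conditioned on the row and column sums. By Stirling's formula the conditioning event has probability $\Theta(n^{-(2k-1)/2})$. Choose $2k-1$ off-diagonal entries that form a spanning tree on the rows and columns. Given all the other entries, the sums determine these, and each takes its required value with probability $O(n^{-1/2})$. Hence
\[
Q(j_1,\dots,j_k)\leq O(1)\prod_\ell\PP[\Poi(m_\ell^2/n)=j_\ell].
\]

For $Q_\ell(j)$ we use the same representation with a $2\times2$ matrix. Its other three entries have means at least $n/(2k)$, $n/(2k)$ and $n/2$, and they deviate from these means by $|j-m_\ell^2/n|$. For integers $0\leq i\leq n$ we have $\PP[\Poi(\lambda)=i]\geq\Omega(n^{-1/2})e^{-(i-\lambda)^2/\lambda}$. It follows that, for $0\leq j\leq m_\ell$,
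\[
Q_\ell(j)\geq\Omega(1)\,\PP[\Poi(m_\ell^2/n)=j]\,e^{-5k(j-\mu_0)^2/n}.
\]
Put $x=|j-\mu_0|/\mu_0$, so that $x\leq k$. Since $\psi(x)/x^2\geq\psi(k)/k^2\geq(\ln k-1)/k$, our choice of $k$ gives
\[
\frac{5k(j-\mu_0)^2}n=\frac{5\mu_0x^2}k\leq\frac{\mu_0\psi(x)}{32r}.
\]
The $Y_\ell$ are independent, so Eq.~(\ref{eq:moment}) bounds the ratio (\ref{eq:second}) by a constant depending only on $r$.

By the Paley--Zygmund inequality, $\Xi\geq\EE\,\Xi/2$ with probability at least some $p_0(r)>0$. A selection that contributes to $\Xi$ has at least $n/r-1$ members, so its probability is at most $2^k(2p)^{n/r-1}$. The number of such selections is then at least $e^{-n-o(n)}(k/3)^{n/r}\geq e^{4n}$. \eop

\section{\label{sec.V}The ground states}

We return to $G$, with $V$ the set of clean cliques. Call a layer vertex \emph{internal} if all its cliques lie in $V$.

\begin{lemma}
\label{lem:weights}
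Whp the following holds for every layer, every $p>0$ and every $b\in[p/2,p]^V$. There are non-negative weights on the internal vertices of the layer whose sum at each $a\in V$ is $b_a$.
\end{lemma}

\noindent\emph{Proof.} Let $C=16er^3$ and $\beta=1/(eC^2)$. Whp each layer has the following two properties.
\begin{itemize}
\item[(i)] For every set $S$ of $s$ cliques, $1\leq s\leq\beta M$, fewer than $ds/(4r^2)$ vertices of the layer have two or more slots in $S$.
\item[(ii)] Every set of at least $\beta M/(2r)$ cliques contains all the cliques of some vertex of the layer.
\end{itemize}
To see this, condition on the set of degree-$r$ vertices with all their slots in $\ell$th blocks. Whp there are $(1+o(1))dM/r$ of them. Their slots are drawn uniformly without replacement, and use a fraction $o_K(1)$ of those available. Each vertex in turn has two slots in $S$ with conditional probability at most $2r^2(s/M)^2$. So (i) fails with probability at most
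\[
\sum_s(eM/s)^s(Cs/M)^{ds/4r^2}\leq\sum_s(s/eM)^s\longrightarrow0 .
\]
For (ii), each vertex in turn falls into distinct cliques of the given set with conditional probability at least $(\beta/6r)^r$. So (ii) fails with probability at most $2^Me^{-\Omega(dM)}$.

Now let $A,B\subseteq V$ be disjoint, and suppose that every internal vertex of the layer that meets $A$ also meets $B$. We claim that $|B|\geq2(r-1)|A|$. If not, $S=A\cup B$ has fewer than $2r|A|$ elements. At least $(1-\eta)d|A|/r\geq d|S|/(4r^2)$ internal vertices meet $A$, and each has two slots in $S$. By (i), $|A|>\beta M/(2r)$. By (ii) some internal vertex lies inside $A$ and so misses $B$, a contradiction.

By the Farkas lemma it suffices to show that $\sum_ab_ag_a\leq0$ whenever $g\in\mathbb R^V$ has non-positive sum on every internal vertex of the layer. For $t>0$ the claim applies to $A=\{g>t\}$ and $B=\{g<-t/(r-1)\}$. Integration over $t$ gives $\sum g^-\geq2\sum g^+$. Hence $\sum b_ag_a\leq p\sum g^+-(p/2)\sum g^-\leq0$. \eop

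\begin{lemma}
\label{lem:ground}
With probability at least $1-\varepsilon/2-o(1)$, we have $\alpha(G)=\lfloor\cL\rfloor$, and there are at least $e^{2M}$ maximum independent sets whose restrictions to the vertices of degree $r$ are distinct.
\end{lemma}

\noindent\emph{Proof.} For permutations $\pi=(\pi_1,\dots,\pi_\Lambda)$ of $V$, define $G^\pi$ by moving the content of the $\ell$th block of each $a\in V$ to the $\ell$th block of $\pi_\ell(a)$. Every vertex keeps its degree and its layer.

Let $U'\supseteq U$. The numbers $\nu_{U'}(i)$ are unchanged, and no light vertex is moved, so the clean cliques of $U'$ are unchanged too. The numbers of layer-$\ell$ vertices and witnesses are carried from $a$ to $\pi_\ell(a)$ for $a\in V$, and stay the same at other cliques. Thus $U'$ is an $\eta$-bulk of $G^\pi$ if and only if it is one of $G$. It follows that $G^\pi$ has the same $U$, $V$ and $\cL$ as $G$. The permutations therefore act bijectively on the slot fillings with given $(U,V)$. For uniform $\pi$, the graph $G^\pi$ has the same law as $G$.

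Fix a graph $G$ with $n=|V|\geq M/2$ that satisfies Lemma~\ref{lem:weights}. Let $J$ attain the maximum in $\cL$, and let $V'$ be the set of cliques in $U\setminus V$ that $J$ leaves empty. Divide the layers into $L$ groups of $k$, and consider one group.

In its first layer, split the witnesses of each $a\in V'$ into $2k$ parts of size at least $d/(4k)$. Say that two of these witnesses conflict if they share a clean clique. A clean clique lies in at most $2\eta d$ of them, so each has at most $2r\eta d=d/(8k)$ conflicts. Haxell's theorem \cite{haxell} states that a graph of maximum degree $\Delta$, whose vertices are partitioned into parts of size at least $2\Delta$, has an independent set meeting every part. We thus obtain $2k$ witnesses for each $a\in V'$, with no conflicts at all. Their sets of clean cliques are the options of a star for $a$.

Take the internal vertices of the $k$ layers as the edges of $k$ families. The options put weight $0$ or $1/(2k)$ on each point, and $1/(2k)\leq p/2$. So Lemma~\ref{lem:weights} supplies the weights required by Lemma~\ref{lem:partition}.

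A selection provided by Lemma~\ref{lem:partition}, together with $J$, is an independent set of $G^\pi$. It leaves fewer than $r$ cliques of $U$ empty, and its vertices outside $J$ have $w_i=0$. Its size therefore exceeds $\cL-1$, and so equals $\lfloor\cL\rfloor$. With probability at least $p_0$ there are $e^{4n}\geq e^{2M}$ such selections. The $L$ groups use independent permutations, so all of them fail with probability at most $\varepsilon/2$. \eop

\noindent\emph{Proof of Theorem~\ref{th:energy}.} Changing one slot changes $\alpha(G)$ by at most one, so $(\alpha(G)-\EE\alpha(G))/N\to0$ in probability. By Lemma~\ref{lem:ground}, $\alpha(G)=\lfloor\cL\rfloor$ with probability bounded away from zero. Lemma~\ref{lem:cavity} now gives $\alpha(G)/N\to\alpha_r$, as well as the statements about the iteration. \eop

\section{\label{sec.VI}The clusters and local algorithms}

From now on $r\geq3$. We exclude a range of distances by a first moment bound, as was done for satisfiability in Ref.~\cite{mmz}.

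Call an independent set \emph{low-lying} if $|I|\geq\cL-c^{-10}M$. Call a vertex \emph{small} if its degree is between $2$ and $r$. Let $C(I)$ be the set of cliques occupied by small vertices of $I$, and let $C_*$ be the set of cliques that contain no vertex of degree one.

\begin{lemma}
\label{lem:fill}
Whp every low-lying $I$ satisfies $|C(I)\triangle C_*|\leq c^{-9}M/2$.
\end{lemma}

\noindent\emph{Proof.} By Eq.~(\ref{eq:deficit}) and Lemma~\ref{lem:bulk}, a low-lying set leaves $O(c^{-10}M)$ cliques empty. A vertex of degree greater than $r$ has $\nu_U(i)>r$ or has a slot outside $U$. The same two bounds therefore show that such vertices of $I$ occupy $O(c^{-10}M)$ cliques. Hence $|C_*\setminus C(I)|=O(c^{-10}M)$.

Next, replace each small vertex of $I$ that occupies a clique outside $C_*$ by a degree-one vertex of one such clique. The result is independent and has the same size, so it is low-lying. Each replacement empties at least one clique. So there are $O(c^{-10}M)$ replacements, and $|C(I)\setminus C_*|=O(c^{-10}M)$. \eop

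Condition on the degrees, and give each vertex as many \emph{stubs} as its degree. Then $G$ arises from a uniform bijection between stubs and slots. Whp the number of vertices of degree $j$ is $(1+o(1))d_jM/j$ for $1\leq j\leq r$.

\begin{lemma}
\label{lem:gap}
Fix a family of disjoint sets of stubs, of sizes between $2$ and $r$, with at most $2d_jM$ sets of size $j$. Whp no subfamily with $s$ stubs in total, $c^{-8}M\leq s\leq c^{-3}M$, is mapped into at most $(s+c^{-9}M)/2$ cliques.
\end{lemma}

\noindent\emph{Proof.} Put $\rho=s/M$ and $m=\lfloor(s+c^{-9}M)/2\rfloor\leq s$. A given subfamily is mapped into $m$ cliques with probability at most
\[
\binom Mm(m/M)^s\leq e^s\rho^{(s-c^{-9}M)/2}\leq e^{2s}\rho^{s/2}.
\]
Since $1/k_j!\leq e^s/s^{k_j}$, there are at most $e^{rs}\prod_j(2d_j/\rho)^{k_j}$ subfamilies with $k_j$ sets of size $j$. The expected number of offending subfamilies of this shape is thus at most
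\[
\prod_{j=2}^r\big[2e^{(r+2)j}d_j\,\rho^{j/2-1}\big]^{k_j}.
\]
For $j<r$ we have $d_j=o_K(1)$. For $j=r\geq3$ we have $d_r\rho^{r/2-1}\leq c^{-1/2}$. So the product is at most $2^{-s}$, and there are only polynomially many shapes. \eop

\noindent\emph{Proof of Theorem~\ref{th:glass}.} Let $I$ and $I'$ be low-lying, and let $s$ be the number of stubs of the small vertices in $I\triangle I'$. These stubs lie in exactly $(s+|C(I)\triangle C(I')|)/2$ cliques. By Lemmas~\ref{lem:fill} and \ref{lem:gap}, either $s<c^{-8}M$ or $s>c^{-3}M$. The two sets contain only $O(c^{-10}M)$ vertices of degree greater than $r$. Their distance is therefore at most $c^{-8}M$ or at least $c^{-4}M$. By the triangle inequality the first alternative is an equivalence relation, and its classes are the clusters.

On the event of Lemma~\ref{lem:ground}, every cover within $c^{-11}M$ of the minimum has a low-lying complement. There are at most $d_rM$ vertices of degree $r$. So the members of one cluster have at most $(ed_rc^8)^{c^{-8}M}\leq e^M$ different restrictions to these vertices. The $e^{2M}$ ground states of Lemma~\ref{lem:ground} must then meet at least $e^M$ clusters. \eop

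\noindent\emph{Proof of Theorem~\ref{th:local}.} We adapt the interpolation argument of Refs.~\cite{gs,cgpr}. By (F1) the density of the independent set returned by the algorithm converges in probability to a constant. If the theorem fails, this set is low-lying whp.

Given the degrees, assign to each small vertex a \emph{shadow}. This is a set of equally many stubs belonging to vertices of degree greater than $r$, and all shadows are disjoint. There are enough stubs because $d_r/K=o_K(1)$. Split the small vertices into $T$ batches of nearly equal size. Let $G_t$ be obtained from $G$ by exchanging the slots of each vertex in the first $t$ batches with the slots of its shadow. Each $G_t$ has the law of $G$, and all have the same $C_*$.

Run the algorithm on every $G_t$ with the same labels, and call the resulting independent sets $I_t$. For fixed $T$, whp all of them satisfy the conclusion of Lemma~\ref{lem:fill}. By (F2) we can choose $T$ so large that whp at most $c^{-8}M$ vertices are moved or change their decision in any one step.

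Represent each small vertex of $I_t$ by its shadow if it has been moved, and by its own stubs otherwise. Let $s_t$ be the number of stubs in the symmetric difference of the families that represent $I_0$ and $I_t$. Under the original bijection these stubs lie in $(s_t+|C(I_0)\triangle C(I_t)|)/2$ cliques. We have $s_0=0$ and $|s_{t+1}-s_t|\leq2rc^{-8}M$. At $t=T$ the two families are disjoint, so $s_T\geq|C(I_0)|\geq M/2$. Some $s_t$ therefore lies between $c^{-8}M$ and $c^{-3}M$. This contradicts Lemma~\ref{lem:gap}, applied to the small vertices and their shadows. \eop

\section{\label{sec.VII}Discussion}

The absence of a $y=\infty$ glass phase is not a general property of vertex cover with Poisson degrees. In the $r$th window most cliques send the field $1/r$, so most vertices of degree $r$ feel no net field. Choosing among them is an exact cover problem with positive entropy. For $r\geq3$ its solutions fall into widely separated clusters, although one replica-symmetric solution gives the energy of all of them. Theorem~\ref{th:local} shows that such a phase does not by itself make the problem easy for local message passing. A bounded number of iterations computes the optimal density to any accuracy, but no local algorithm produces a cover close to it.

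Several restrictions remain. The constant $K_0$ is enormous, and we prove nothing about triangles or about the connectivities between the windows. Theorem~\ref{th:glass} holds with probability $1-\varepsilon$, whereas we expect it to hold with probability tending to one. Theorem~\ref{th:local} does not cover survey propagation run for a number of rounds that grows with $N$. The smallest clique size at which the glass phase appears is unknown.

\end{document}
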